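\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title{One Comparator Suffices: Last-Iterate Convergence of AProx}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the aggregate proximal stochastic gradient method (AProx) has last-iterate convergence, which is the main theorem of \citet{jin2025parq}.
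The proof compares the run with a \emph{single} point, found by taking the smallest of $T$ numbers.
It needs no suffix averages, moving comparator or Moreau envelope.
It covers arbitrary step sizes and Bregman divergences, and it improves the original bound $GR(2+1.5\ln T)/\sqrt{T}$ to $GR(1.75+0.5\ln T)/\sqrt{T}$.
\end{abstract}

\section{Introduction}

Quantization-aware training seeks a model whose weights take only a few distinct values.
\citet{jin2025parq} encourage this structure with a convex, piecewise-affine regularizer (PAR), and they minimize the regularized loss with AProx.
This method belongs to the dual averaging family \citep{nesterov2009,xiao2010} and is essentially the ProxConnect method of \citet{dockhorn2021}.

Averaging destroys quantization, so a useful guarantee must concern the final iterate.
\citet[Theorem~3.2]{jin2025parq} provide one, with rate $O(\ln T/\sqrt{T})$ for convex Lipschitz problems.
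They first obtain a regret bound from a stability estimate and an induction.
They then apply it to every suffix of the run, combine the results through a lemma of \citet{orabona2020}, and estimate a double harmonic sum.

In this paper, we show that one well-chosen suffix is enough.

\subsection{Last-iterate analysis}
\label{sec:related}

Three general techniques are available for bounding the last iterate of stochastic gradient descent (SGD) on convex problems.

\emph{Suffix averaging} \citep{zhang2004,shamir2013} uses each iterate in turn as the comparator, and passes from the average over the whole run to the last value by dropping one term at a time.
The lemma of \citet{orabona2020} packages this argument, and \citet[Appendix~B.2]{beretta2026} give a compact recent version.

The \emph{moving comparator} of \citet{zamani2023} is an auxiliary sequence of convex combinations of a minimizer and the iterates.
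Its weights are chosen so that all objective values but the last cancel.
\citet{liu2024} extend it to composite stochastic mirror descent.

Most recently, \citet{condat2026} analyze proximal SGD through a \emph{Moreau envelope} of the objective, with a parameter proportional to the remaining sum of step sizes.
They attribute the idea to an observation of Grimmer and Shen (2026) about an inductive analysis of SGD.

\subsection{Outline and contributions}

Section~\ref{sec:problem} states the problem and the assumptions.
Section~\ref{sec:aprox} recalls AProx, explains the choice of comparator, and states the convergence theorem.
The complete proof is in Appendix~\ref{sec:proof}.

Several of our ingredients are known.
Using an iterate as the comparator comes from suffix averaging.
Our telescoping sum is the one behind the strong follow-the-regularized-leader lemma \citep{mcmahan2017}.
Bounds in terms of tail sums of step sizes are known for SGD and mirror descent \citep{defazio2023,liu2024}.
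Closest in spirit is the work of \citet{jain2019}, who divide a specially designed schedule into logarithmically many phases and use the iterate with the least expected loss in each phase as a comparator.
Our contributions are the following.
\begin{itemize}\itemsep 0pt
\item We subtract an explicit charge from each expected loss \emph{before} selecting the best point. One comparison then bounds the last iterate, for any schedule. We have not seen this selection rule elsewhere.
\item We derive that comparison directly from the definition of AProx, with no separate regret theorem and no restart of the algorithm.
\item We recover all the last-iterate bounds of \citet{jin2025parq}, including the Bregman and constant-step bounds in their appendix, with smaller constants.
\end{itemize}

\section{The regularized problem}
\label{sec:problem}

Let $\cW\subseteq\R^d$ be nonempty, closed and convex, and let $\lambda\geq 0$. We consider
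\[
\minimize_{w\in\cW}\quad F_\lambda(w):=\E_z[f(w,z)]+\lambda\Psi(w).
\]
The samples $z^1,z^2,\ldots$ are independent copies of~$z$.
As usual, the loss and its chosen subgradients are measurable, and $f(w,\cdot)$ is integrable for each~$w$.

\begin{assumption}\label{asmp}
The following conditions hold, and $G:=G_f+\lambda G_\Psi>0$.
\begin{enumerate}[label=(\alph*),nosep]
\item Each $f(\cdot,z)$ is convex and has, at every $w\in\cW$, a subgradient $\nabla f(w,z)$ of norm at most~$G_f$. (Any convex $G_f$-Lipschitz function on $\R^d$ qualifies.)
\item $\Psi$ is convex and $G_\Psi$-Lipschitz on~$\cW$.
\end{enumerate}
\end{assumption}

One may take $\cW=\R^d$.
For a PAR, which is infinite outside a box, one takes $\cW$ to be that box.

\subsection{The Lipschitz constant}
\label{sec:lipschitz}

Our $G$ is the constant defined in the proof of \citet[Appendix~A]{jin2025parq}.
Their main text describes it more briefly as a Lipschitz constant of~$F_\lambda$.
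That description must be understood as in their appendix, because a condition on $F_\lambda$ alone does not limit the noise.
For example, let $\Psi=0$ and $f(w,z)=|w|+zw$ on~$\R$, where $z=\pm\sigma$ with equal probability and $\sigma\geq1$.
Then $F_\lambda(w)=|w|$ is $1$-Lipschitz, but a step of size $1/2$ from the point~$1$ leads to expected loss $\sigma/2$, which can be arbitrarily large.

Our proof also works if $G$ is a Lipschitz constant on $\R^d$ of every sum $f(\cdot,z)+\lambda\Psi$, with both terms convex.
In the absence of noise, this is exactly the condition in their main text.

\section{The last iterate of AProx}
\label{sec:aprox}

Fix deterministic step sizes $\eta_t>0$, and write $\gamma_t=\eta_1+\cdots+\eta_t$ with $\gamma_0=0$.
Starting from $u^1=w^1=w^0\in\cW$, AProx computes $g^t=\nabla f(w^t,z^t)$ and
\begin{equation}\label{eqn:aprox}
\begin{aligned}
u^{t+1}&=u^t-\eta_t g^t,\\
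w^{t+1}&=\prox_{\gamma_t\lambda\Psi}(u^{t+1})
:=\argmin_{w\in\cW}\Bigl\{\gamma_t\lambda\Psi(w)+\tfrac12\|w-u^{t+1}\|_2^2\Bigr\}.
\end{aligned}
\end{equation}

\subsection{One comparator versus many}

Let $\eps_t=G^2\eta_t^2/2$.
As we will prove, comparing the run with its own iterate $w^k$ gives
\begin{equation}\label{eqn:idea}
\sum_{t=k+1}^T\eta_t\,\E\bigl[F_\lambda(w^t)-F_\lambda(w^k)\bigr]\leq\sum_{t=k}^T\eps_t .
\end{equation}
If $w^k$ has the least expected loss before time~$T$, then every term on the left with $t<T$ is nonnegative and can be dropped.
The resulting bound is poor, because the last step pays for all the errors on the right.

To repair this, we spread each error $\eps_s$ with $s<T$ over the later steps, whose total weight is $\gamma_T-\gamma_s$.
That is, we subtract $\eps_s/(\gamma_T-\gamma_s)$ from every later expected loss.
The adjusted losses satisfy~\eqref{eqn:idea} with only $\eps_T$ on the right.
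We now choose the point with the least \emph{adjusted} loss and drop terms as before.
Listing a minimizer as point number zero makes the chosen value at most the optimal value, and the bound follows.

Every technique in Section~\ref{sec:related}, like ours, starts with a one-step estimate and ends by evaluating a sum of step sizes.
Table~\ref{tab:compare} shows what lies between.
The three earlier techniques all carry a quantity through $T$ changes of comparator.
The envelope argument does so concisely, but it introduces an auxiliary optimization problem at each iteration and needs a descent inequality linking consecutive problems.
In our proof this stage consists of an interchange of two sums and the choice of a smallest number.
The objective is evaluated only at the iterates and at one minimizer.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}\toprule
Technique & Comparators & Passage to the last iterate\\ \midrule
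Suffix averaging & minimizer and all earlier iterates & weighted sum of $T$ suffix bounds\\
Moving comparator & a new convex combination per step & weight recursion and Jensen's inequality\\
Moreau envelope & a new proximal point per step & descent of a time-varying potential\\
This paper & minimizer or one earlier iterate & drop nonnegative terms\\
\bottomrule
\end{tabular}
\caption{Four routes from a one-step estimate to a last-iterate bound.}
\label{tab:compare}
\end{table}

For AProx, inequality~\eqref{eqn:idea} itself needs some care.
\citet{jin2025parq} obtain it by applying their regret bound from time~$k$ onward.
However, the remainder of the run is not a fresh run from $w^k$, since it also depends on $u^k$ and~$\gamma_{k-1}$.
Our derivation justifies this step by treating all $k$ alike.

\subsection{Convergence rate}

\begin{theorem}[Last iterate of AProx]\label{thm:main}
Suppose Assumption~\ref{asmp} holds and $F_\lambda$ attains its minimum on~$\cW$.
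Let $w^\star$ be the minimizer nearest to~$w^0$, let $R=\|w^0-w^\star\|_2$, and run~\eqref{eqn:aprox} with $\eta_t=R/(2G\sqrt{t})$.
Then for every $T\geq1$,
\[
\E\bigl[F_\lambda(w^T)\bigr]-F_\lambda(w^\star)
~\leq~ GR\,\frac{1.75+0.5\ln T}{\sqrt{T}}
~\leq~ GR\,\frac{2+1.5\ln T}{\sqrt{T}}.
\]
\end{theorem}

The rightmost bound is Theorem~3.2 of \citet{jin2025parq}, for the same algorithm and step sizes.
If $R=0$, the iterates stay at $w^\star$, so we assume $R>0$.
Appendix~\ref{sec:general} proves a bound for arbitrary step sizes, and Appendix~\ref{sec:rates} substitutes the schedule above.

\section{Conclusion}

The last-iterate guarantee for AProx follows from one comparison with the point of least adjusted loss.
The selection of this point uses only inequalities between real numbers.
It therefore applies to any method that satisfies the suffix bounds~\eqref{eqn:suffix} below.

\appendix

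\section{Convergence analysis}
\label{sec:proof}

\subsection{A bound for arbitrary step sizes}
\label{sec:general}

We allow any norm $\|\cdot\|$, with the subgradients in Assumption~\ref{asmp} measured in the dual norm.
Let $\psi_0:\cW\to[0,\infty)$ be continuous and $\rho$-strongly convex, with $\rho>0$. For $t\geq1$, define
\begin{equation}\label{eqn:general}
w^t=\argmin_{w\in\cW}\psi_{t-1}(w),\qquad
\ell_t(w)=\langle g^t,w-w^t\rangle+\lambda\Psi(w)-\lambda\Psi(w^t),\qquad
\psi_t=\psi_{t-1}+\eta_t\ell_t .
\end{equation}
If $\psi_0(w)=\frac12\|w-w^0\|_2^2$, then $\psi_t(w)$ equals $\gamma_t\lambda\Psi(w)+\frac12\|w-u^{t+1}\|_2^2$ up to a constant, so~\eqref{eqn:general} is~\eqref{eqn:aprox}.
A Bregman divergence $\psi_0=D_h(\cdot,w^0)$ gives the general form of AProx studied by \citet{jin2025parq}.

We have $\ell_t(w^t)=0$, and Assumption~\ref{asmp} gives $\ell_t(w)\geq-G\|w-w^t\|$ on~$\cW$.\footnote{Under the alternative condition in Section~\ref{sec:lipschitz}, take $p\in\partial(\lambda\Psi)(w^t)$. Then $g^t+p$ is a subgradient of a $G$-Lipschitz function on $\R^d$, so again $\ell_t(w)\geq\langle g^t+p,w-w^t\rangle\geq-G\|w-w^t\|$.}

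\begin{theorem}\label{thm:general}
Under Assumption~\ref{asmp}, for every $T\geq1$ and every fixed $w^\star\in\cW$, the iterates~\eqref{eqn:general} satisfy
\begin{equation}\label{eqn:bound}
\E\bigl[F_\lambda(w^T)\bigr]-F_\lambda(w^\star)
\leq\frac{\psi_0(w^\star)}{\gamma_T}
+\frac{G^2}{2\rho}\biggl(\eta_T+\sum_{s=1}^{T-1}\frac{\eta_s^2}{\gamma_T-\gamma_s}\biggr).
\end{equation}
\end{theorem}

\begin{proof}
Put $x^0=w^\star$ and $\eps_0=\psi_0(w^\star)$.
For $t\geq1$, put $x^t=w^t$ and $\eps_t=G^2\eta_t^2/(2\rho)$.
Each $x^t$ nearly minimizes~$\psi_t$:
\begin{equation}\label{eqn:near}
\psi_t(x^t)-\psi_t(w)\leq\eps_t\qquad\text{for all } w\in\cW .
\end{equation}
For $t=0$ this holds because $\psi_0\geq0$.
For $t\geq1$, the point $x^t$ minimizes the $\rho$-strongly convex function $\psi_{t-1}$, so the left side is at most $-\frac{\rho}{2}r^2+\eta_tGr\leq\eps_t$, where $r=\|w-x^t\|$.
(At $w=w^{t+1}$ the left side is nonnegative, so $r\leq2\eta_tG/\rho$. Each iterate is thus bounded, and the expectations below are finite.)

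Fix $k\in\{0,\ldots,T-1\}$.
Sum~\eqref{eqn:near} over $t=k,\ldots,T$, taking $w=x^{t+1}$ for $t<T$ and $w=x^k$ for $t=T$.
Since $\psi_t(x^{t+1})=\psi_{t+1}(x^{t+1})$, the sum telescopes:
\[
-\sum_{t=k+1}^T\eta_t\ell_t(x^k)=\psi_k(x^k)-\psi_T(x^k)\leq\sum_{t=k}^T\eps_t .
\]
For $t>k$, convexity gives $\langle g^t,x^t-x^k\rangle\geq f(x^t,z^t)-f(x^k,z^t)$, and $z^t$ is independent of $(x^k,x^t)$.
Taking expectations therefore yields
\begin{equation}\label{eqn:suffix}
\sum_{t=k+1}^T\eta_t\,\E\bigl[F_\lambda(x^t)-F_\lambda(x^k)\bigr]\leq\sum_{t=k}^T\eps_t .
\end{equation}

For $0\leq t\leq T$, define the deterministic numbers
\[
c_t=\sum_{s=0}^{t-1}\frac{\eps_s}{\gamma_T-\gamma_s},
\qquad
\phi_t=\E\bigl[F_\lambda(x^t)\bigr]-c_t .
\]
Since $\sum_{t=s+1}^T\eta_t=\gamma_T-\gamma_s$, interchanging sums gives $\sum_{t=k+1}^T\eta_t(c_t-c_k)=\sum_{s=k}^{T-1}\eps_s$.
Hence~\eqref{eqn:suffix} reads
\begin{equation}\label{eqn:adjusted}
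\sum_{t=k+1}^T\eta_t(\phi_t-\phi_k)\leq\eps_T .
\end{equation}
Now choose $k$ so that $\phi_k$ is the smallest of $\phi_0,\ldots,\phi_{T-1}$.
The terms with $t<T$ are nonnegative, so
\[
\phi_T\leq\phi_k+\eps_T/\eta_T\leq\phi_0+\eps_T/\eta_T .
\]
As $\phi_0=F_\lambda(w^\star)$, this is~\eqref{eqn:bound}.
\end{proof}

Using a single $k$ loses nothing.
The values $\phi_0=\cdots=\phi_{T-1}=\phi_T-\eps_T/\eta_T$ give equality in~\eqref{eqn:adjusted} for every~$k$, and also in~\eqref{eqn:bound}.
Thus no combination of the $T$ inequalities~\eqref{eqn:suffix} yields a better bound.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:rates}

Write $D=\psi_0(w^\star)$ and $H=\sum_{s=1}^{T-1}1/s\leq1+\ln T$.
For nonincreasing step sizes we have $\gamma_T-\gamma_s\geq(T-s)\eta_T$, so~\eqref{eqn:bound} implies
\begin{equation}\label{eqn:monotone}
\E\bigl[F_\lambda(w^T)\bigr]-F_\lambda(w^\star)
\leq\frac{D}{T\eta_T}+\frac{G^2}{2\rho\,\eta_T}\biggl(\eta_T^2+\sum_{s=1}^{T-1}\frac{\eta_s^2}{T-s}\biggr).
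\end{equation}

\paragraph{Diminishing step size.}
Let $\eta_t=\eta/\sqrt{t}$.
Because $\frac{1}{s(T-s)}=\frac1T\bigl(\frac1s+\frac1{T-s}\bigr)$, the right side of~\eqref{eqn:monotone} equals
\[
\frac{1}{\sqrt{T}}\biggl(\frac{D}{\eta}+\frac{G^2\eta}{2\rho}(1+2H)\biggr).
\]
In Theorem~\ref{thm:main} we have $\rho=1$, $D=R^2/2$ and $\eta=R/(2G)$. Therefore
\[
\E\bigl[F_\lambda(w^T)\bigr]-F_\lambda(w^\star)
\leq\frac{GR}{\sqrt{T}}\Bigl(\frac54+\frac H2\Bigr)
\leq GR\,\frac{1.75+0.5\ln T}{\sqrt{T}},
\]
which proves Theorem~\ref{thm:main}.\qed

\paragraph{Constant step size.}
For $\eta_t=\eta$, the right side of~\eqref{eqn:monotone} is at most $\frac{D}{\eta T}+\frac{G^2\eta}{2\rho}(2+\ln T)$.
With the choice $\eta=\frac1G\sqrt{\frac{\rho D}{(2+\ln T)T}}$ of \citet{jin2025parq}, this equals $\frac32G\sqrt{\frac{D(2+\ln T)}{\rho T}}$.
Their bound has $2$ in place of~$\frac32$.

\end{document}
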